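# Ternary Products Can Beat Binary Products for Quadratic Maps, but Not the Alder–Strassen Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the product gates of a division-free arithmetic circuit, each once, whatever its fan-in. Consider a real quadratic map with $K$ independent outputs and binary cost at most $K+2$. Under a condition on the outputs, Spiizer proved that larger fan-in saves no gate. Spiizer conjectured that it never saves a gate for any quadratic map. The first open cases were $2\times2$ matrix multiplication and three complex multiplications.

We disprove the conjecture over every infinite field of characteristic other than $2$. Fan-in three already suffices. We construct non-explicit quadratic maps, of arbitrarily large cost $m$ with fan-in three, that need $m+\Omega(m^{1/4})$ binary products.

The conjecture does hold in both open cases. Over every field, we prove that multiplication in a finite-dimensional associative unital algebra $A$ needs $2\dim A-t(A)$ product gates of any fan-in, where $t(A)$ counts the maximal two-sided ideals. So $2\times2$ matrices need exactly $7$ gates, and $c$ complex multiplications over $\mathbb R$ need exactly $3c$. The previous lower bounds were $6$ and, for $c\ge2$, $2c+2$. We also extend the theorem on the threshold $K+2$ to every field, assuming only that the span of the outputs contains no nonzero product of two linear forms.

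## 1 Introduction

The number of multiplications needed for a quadratic map depends little on the model. Strassen showed that nested products and constant terms do not lower it [Str73]. His argument uses that each multiplication has two inputs.

A gate with three inputs behaves differently. The product $(1+a)(1+b)(1+c)$ contains the form $ab+bc+ca$, which has rank three and takes two binary products. It also contains the term $abc$, which the rest of the circuit must cancel. This paper asks whether the cancellation can cost less than the gate saves.

All circuits below are division-free, and linear operations are free. We write $C_k(\phi)$ for the least number of product gates that compute $\phi$ when each has fan-in at most $k$. We write $C_\infty(\phi)$ when the fan-in is unbounded. Thus $C_\infty\le C_3\le C_2$.

### 1.1 Motivation

The classical lower bounds for bilinear problems bound $C_2$. If $C_\infty=C_2$ held for all quadratic maps, each of them would transfer to unbounded fan-in at once. If it fails, each bound needs its own proof.

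The first bound to examine is that of Alder and Strassen [AS81]. It is tight for $2\times2$ matrices, for several complex products, and for multiplication modulo a polynomial over an infinite field.

### 1.2 Previous work

The closest work is that of Spiizer [Spi26]. Let $\phi$ be a real quadratic map whose coordinates span a space $W$ of dimension $K$. Suppose that $W$ contains no nonzero product of two linear forms, and that it contains a form of rank at least $4$. Spiizer proved that
$$C_\infty(\phi)\ge\min\{C_2(\phi),K+2\}.$$
Over $\mathbb R$, this gives $6$ gates for $2\times2$ matrices and $2c+2$ gates for the product of $\mathbb C^c$ with $c\ge2$. The binary counts are $7$ [Str69, Win71] and $3c$ [AS81]. The same paper proves $C_\infty=C_2$ for a single real or complex form, and conjectures it for all quadratic maps [Spi26, Section 3].

Earlier bounds on the number of product gates of large fan-in mostly concern depth three [RSV00, SW01]. Approximate circuits are much stronger than exact ones [Kum20]. Over $\mathbb R$ they need only $K+1$ gates for every quadratic map [Spi26].

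We build on several known methods.

- Removing a gate by substituting a computed polynomial for a variable is Pan's method [Pan66].
- Our chain of one-sided ideals comes from the proof of the Alder–Strassen theorem; see [BCS97, Chapter 17].
- The formula for the quadratic part of a gate of large fan-in appears in [Spi26]. Taking a quadratic part at a zero is familiar from [MR04].
- Forcing products by adjoining outputs and variables goes back to Hopcroft and Kerr [HK71] and Håstad [Hås90].
- Shitov refuted the direct sum conjecture by combining adjoined slices, many copies and a dimension count [Shi19]. Our counterexample follows that plan. The gadgets that cancel cubic terms, and their analysis, are new.

### 1.3 Our results

**The fan-in matters.** Our first theorem refutes the conjecture.

**Theorem 1.1 (Fan-in three beats fan-in two).** *Let $\mathbb F$ be an infinite field of characteristic other than $2$. For every multiple $d\ge600$ of $3$, there is a quadratic map $\phi_d$ over $\mathbb F$ with*
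$$C_3(\phi_d)=O(d^8)\qquad\text{and}\qquad C_2(\phi_d)>C_3(\phi_d)+d^2/3 .$$
(Proved in Appendix B.)

So $C_2-C_\infty$ is unbounded over $\mathbb Q$, $\mathbb R$ and $\mathbb C$. The maps $\phi_d$ depend on generic coefficients and are not bilinear.

**Algebras.** The Alder–Strassen bound survives. We write $C_k(A)$ for the cost of the product of an algebra $A$.

**Theorem 1.2 (The Alder–Strassen bound for every fan-in).** *Let $A$ be a finite-dimensional associative unital algebra over any field, with $t(A)$ maximal two-sided ideals. Then*
$$C_\infty(A)\ge2\dim A-t(A).$$
(Proved in Appendix C.)

Hence $C_\infty(A)=C_2(A)$ whenever the classical bound is tight, however far $C_2(A)$ lies above $K+2$. The algorithms of Strassen [Str69], Gauss and Winograd [Win77] give the following exact counts.

**Corollary 1.3.**

*(a) Over every field, $2\times2$ matrix multiplication has $C_\infty=7$.*

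*(b) Over $\mathbb R$, the product of $\mathbb R^r\times\mathbb C^c$ has $C_\infty=r+3c$.*

*(c) Over an infinite field, multiplication modulo a polynomial of degree $n$ with $k$ distinct irreducible factors has $C_\infty=2n-k$.*

Parts (a) and (b) settle the two cases singled out in [Spi26].

**The threshold.** Our last result is a smaller step. It removes the restriction on the field and the rank hypothesis from Spiizer's inequality.

**Theorem 1.4 (One spare gate over every field).** *Let the coordinates of a quadratic map $\phi$ over any field span a space of dimension $K$ that contains no nonzero product of two linear forms. Then $C_\infty(\phi)\ge\min\{C_2(\phi),K+2\}$.* (Proved in Appendix D.)

## 2 Overview of the proofs

### 2.1 Expanding at a chosen point

A quadratic form has the same part of degree $2$ at every point. The gates of a circuit do not. At a point $\xi$, each gate contributes one quadratic form, and the outputs lie in the span of these contributions. If the gate vanishes at $\xi$, its contribution is a product of two linear forms. So a circuit can beat fan-in two only if its gates have no common zero.

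### 2.2 The separation

We start with $d^2$ generic ternary gates in $100d$ variables. Few of them vanish at any point. They compute a cubic map $G$ whose quadratic part needs more than $4d^2/3$ binary products at every point (Lemma B.1).

We then cancel the cubic terms of $G$ with gates that are needed anyway. The basic identity is
$$a\,(z+bc-y^2)+y\,(z'+ay)=abc+az+yz', \tag{1}$$
where $y,z,z'$ are new variables. The forms $bc-y^2$ and $ay$ are made outputs, so every circuit must compute them. The variables $z,z'$ force two more gates. By (1), these two gates can supply $abc$ at no extra cost. The term $y^2$ keeps $bc$ itself from being available for free.

A binary algorithm might still exploit the forced gates. To limit this, we use many copies of (1) and add an output for each linear relation among their cubic terms. These outputs force the gain from the copies to be one directional derivative of the cubic terms, up to a few products from a fixed finite list. A directional derivative only moves the point $\xi$, and $G$ is hard at every point.

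### 2.3 Algebras

The classical proof chooses freely which products to remove. In a nested circuit, the topological order restricts this choice. We instead choose the order of the variables. Each variable is eliminated by setting to zero the first gate input that involves it. If the process stops early, we expand at a point where all removed gates vanish. This gives a linear obstruction (Lemma C.1), which a chain of one-sided ideals excludes.

For a simple algebra, the count also includes gates that must not be used for substitution. We exchange them beforehand for outputs that vanish on the subspace where we substitute.

## 3 Discussion and open problems

In the known classification of optimal circuits for $2\times2$ matrices, the fan-in is two [Spi26]. Corollary 1.3 shows that those circuits stay optimal for every fan-in. It does not show that there are no others.

Theorem 1.1 gives an additive gap. We do not know whether $C_2/C_\infty$ is bounded. We also do not know whether a gap occurs for bilinear maps, for circuits of depth three, over finite fields or in characteristic $2$. The least value of $C_2-K$ at which a gap occurs is open as well.

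Finally, one may ask whether stronger binary bounds extend to unbounded fan-in. An example is Bläser's bound $\frac52n^2-3n$ for $n\times n$ matrices [Blä01], where Theorem 1.2 gives $2n^2-1$.

## A Preliminaries

Polynomials are formal, also over finite fields. A *product* of linear forms always has two factors.

A *circuit* on a vector space $V$ is a sequence of gates $q_1,\dots,q_m$. Let $\mathcal A_j$ be the span of the affine functions and of $q_1,\dots,q_j$. Each $q_j$ is given as a product of elements of $\mathcal A_{j-1}$, its *inputs*. The circuit *computes* the elements of $\mathcal A_m$.

For a point $\xi$, let $f^{[k]}_\xi$ be the homogeneous part of degree $k$ of $f(\xi+x)$. We omit $\xi$ when it is $0$. For a gate $q=u_1\cdots u_e$, put
$$N_\xi(q)=\sum_{i<j}\Bigl(\prod_{l\ne i,j}u_l(\xi)\Bigr)(u_i)^{[1]}_\xi\,(u_j)^{[1]}_\xi .$$

**Fact A.1.** *Let $\xi$ be any point.*

*(a) If $f\in\mathcal A_j$, then $f^{[2]}_\xi$ lies in the span of $N_\xi(q_1),\dots,N_\xi(q_j)$.*

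*(b) If an input $u$ of $q$ vanishes at $\xi$, then $N_\xi(q)$ is $u^{[1]}_\xi$ times a linear form.*

*Proof.* The difference $q^{[2]}_\xi-N_\xi(q)$ is a linear combination of the forms $(u_i)^{[2]}_\xi$. So (a) follows by induction. For (b), every term without the factor $u^{[1]}_\xi$ has the factor $u(\xi)=0$. ∎

For fan-in two, every $N_\xi(q)$ is a product. So for a quadratic map, $C_2$ is the least number of products of linear forms whose span contains the coordinates [Str73].

The *polarization* of a quadratic form or map $f$ is $f(h,v)=f(h+v)-f(h)-f(v)$. For $f=\ell\ell'$ it equals $\ell(h)\ell'(v)+\ell(v)\ell'(h)$.

## B Fan-in three beats fan-in two

In this appendix $\mathbb F$ is infinite and its characteristic is not $2$.

### B.1 Cubic maps that are hard at every point

Let $G=(G_1,\dots,G_d)$ be polynomials in $x_1,\dots,x_n$, and let $\mathcal P$ be a finite set of quadratic forms. Call $G$ *$(s,\mathcal P)$-easy* if, for some point $\xi$, all the forms $(G_k)^{[2]}_\xi$ lie in one space spanned by at most $s$ products of linear forms and at most $4s$ elements of $\mathcal P$.

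**Lemma B.1.** *Let $d\ge600$ be a multiple of $3$, let $n=100d$ and $s=4d^2/3$, and let $\mathcal P$ be finite. There is a tuple $G$ that is not $(s,\mathcal P)$-easy, in which each $G_k$ is a sum of $d$ products of three affine functions.*

*Proof.* Let $B_k$ be the $3d\times n$ matrix whose rows are the linear parts of the affine factors in $G_k$. We will choose every $B_k$ of rank $3d$.

Given these matrices, we choose the constant terms as follows. Any $n+1$ of the linear parts satisfy a nontrivial linear relation. Fix one such relation for each set of $n+1$ factors, and choose constant terms that violate all of them. This is possible because $\mathbb F$ is infinite. Then at most $n$ of the factors vanish at any point.

Suppose that $G$ is easy at $\xi$, and put $f_k=(G_k)^{[2]}_\xi$. Consider three factors with linear parts $a,b,c$ and values $\alpha,\beta,\gamma$ at $\xi$. They contribute $\alpha bc+\beta ac+\gamma ab$ to $f_k$. This form has rank $3,2,2,0$ when $0,1,2,3$ of the values vanish. The ranks add within $f_k$, since the rows of $B_k$ are independent. Hence
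$$\operatorname{rank}f_k=3d-e_k,\qquad e_k\ge0,\qquad \sum_ke_k\le n .$$

The rows of the symmetric matrix of $f_k$ lie in the row space of $B_k$. So $B_k=S_kB'_k$, where $S_k$ is a $3d\times3d$ matrix, and $B'_k$ consists of $3d-e_k$ rows of the matrix of $f_k$ and $e_k$ further rows.

Fix the elements of $\mathcal P$, the numbers $e_k$ and the indices of the chosen rows. There are finitely many such choices. For each, $(B_1,\dots,B_d)$ lies in the image of a fixed polynomial map. Its parameters are the $s$ products, the coefficients that express the $f_k$, the further rows, and the $S_k$. Their number is at most
$$2ns+5sd+n^2+9d^3=\tfrac{847}{3}d^3+10^4d^2\le299d^3 .$$
The matrices $B_k$ have $300d^3$ entries in total. So a nonzero polynomial over $\mathbb F$ vanishes on each image. Choose matrices of full rank outside these finitely many hypersurfaces. Then $G$ is not easy. ∎

### B.2 Cancelling the cubic terms

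**Proposition B.2.** *For all $n,s\ge1$ there are an integer $M=O(s^2n^4)$ and a finite set $\mathcal P$ of quadratic forms in $x_1,\dots,x_n$ with the following property. For every tuple $G$ of polynomials of degree at most $3$ in these variables, there is a quadratic map $\phi$ such that:*

*(a) $C_3(\phi)\le M+C_3(G)$;*

*(b) if $C_2(\phi)\le M+s$, then $G$ is $(s,\mathcal P)$-easy.*

**The construction.** Add $10s+1$ groups of four new variables, called *anchors*. Let $X_0$ be the span of $x_1,\dots,x_n$, and let $X$ be the span of $X_0$ and all anchors. A group $p_1,\dots,p_4$ has four *lists*
$$\mathcal L_i=\{p_i,\ p_i+x_1,\ \dots,\ p_i+x_n\}.$$
Its *types* are all orderings of the triples $(a,b,c)$ and $(a,b+b',c)$, where $a,b,b',c$ come from its four different lists. The three forms of a type are linearly independent. The span of each list contains $X_0$. So, for every group,
$$\operatorname{span}\{abc:\ a\in\mathcal L_1,\ b\in\mathcal L_2,\ c\in\mathcal L_3\}\ \text{ contains all cubic forms in }x_1,\dots,x_n. \tag{2}$$

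Take $2s+3$ copies of every type of every group, and call the copies *gadgets*. They form a set $\Omega$ of size $O(s^2n^4)$. A gadget $\omega$ has a type $(a_\omega,b_\omega,c_\omega)$ and three private variables $y_\omega,z_\omega,z'_\omega$. Let $U$ be the span, over all $\omega$, of the products
$$(b_\omega+y_\omega)(c_\omega-y_\omega),\qquad (b_\omega-c_\omega)y_\omega,\qquad a_\omega y_\omega .$$
The first two add up to $b_\omega c_\omega-y_\omega^2$. Put $M=\dim U+2|\Omega|$. Let $\mathcal P$ consist of the forms $b_\omega c_\omega$ with all anchors set to $0$. Neither $M$ nor $\mathcal P$ depends on $G$.

Let $\mathcal R$ be the space of coefficient vectors $\rho=(\kappa,\lambda)$ with
$$\sum_k\kappa_kG_k^{[3]}+\sum_\omega\lambda_\omega a_\omega b_\omega c_\omega=0 .$$
For $\rho\in\mathcal R$ put
$$f_\rho=\sum_k\kappa_kG^{[2]}_k+\sum_\omega\lambda_\omega(a_\omega z_\omega+y_\omega z'_\omega).$$
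The coordinates of $\phi$ are a basis of $U+\{f_\rho:\rho\in\mathcal R\}$.

*Proof of (a).* Compute a basis of $U$ with $\dim U$ binary gates. By (1), two more binary gates per gadget give
$$g_\omega=a_\omega b_\omega c_\omega+a_\omega z_\omega+y_\omega z'_\omega .$$
Compute $G$ as well. For $\rho\in\mathcal R$, the polynomial $\sum_k\kappa_kG_k+\sum_\omega\lambda_\omega g_\omega$ differs from $f_\rho$ by an affine function. ∎

*Proof of (b).* Take at most $M+s$ products of linear forms whose span contains the coordinates of $\phi$.

*Step 1: eliminating $z$ and $z'$.* Let $Z$ be the space of vectors supported on the coordinates $z_\omega,z'_\omega$. For every nonzero $\zeta\in Z$, some directional derivative $\partial_\zeta f_\rho$ is nonzero. Indeed, take a gadget $\omega$ in which $\zeta$ has a nonzero coordinate. Let its type be $(a,b,c)$, and take $\omega'$ of type $(b,a,c)$. The difference of the two unit vectors lies in $\mathcal R$, and $a,b,y_\omega,y_{\omega'}$ are linearly independent.

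Choose a maximal family of factors $\ell_1,\dots,\ell_j$, from distinct products, whose restrictions to $Z$ are independent. Suppose that $j<\dim Z$, and take a nonzero $\zeta\in Z$ on which they all vanish. By maximality, both factors of every other product vanish on $\zeta$. So each $\partial_\zeta f_\rho$ is a combination of $\ell_1,\dots,\ell_j$. It involves none of the variables $z_\omega,z'_\omega$, so it vanishes on $Z$. Hence it is zero, a contradiction.

Thus $j=2|\Omega|$. The equations $\ell_1=\dots=\ell_j=0$ give $z_\omega=L_\omega$ and $z'_\omega=L'_\omega$, for linear forms $L_\omega,L'_\omega$ in the other variables. This substitution fixes $U$ and leaves at most $\dim U+s$ products. Their span is $U\oplus\Pi$, where $\Pi$ is spanned by at most $s$ of them.

Let $\pi_\rho$ be the component in $\Pi$ of $f_\rho$ after the substitution. It is linear in $\rho$. For some scalars $\nu_\omega(\rho)$,
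$$\pi_\rho=\sum_k\kappa_kG^{[2]}_k+\sum_\omega\lambda_\omega(a_\omega L_\omega+y_\omega L'_\omega)+\sum_\omega\nu_\omega(\rho)(b_\omega c_\omega-y_\omega^2)+E_\rho , \tag{3}$$
where $E_\rho\in\sum_\omega y_\omega X$.

*Step 2: eliminating $y$.* Let $A_{\omega\omega'}$ be the coefficient of $y_{\omega'}$ in $L'_\omega$. For $\omega\ne\omega'$, the coefficient of $y_\omega y_{\omega'}$ in $\pi_\rho$ is
$$A_{\omega\omega'}\lambda_\omega+A_{\omega'\omega}\lambda_{\omega'} . \tag{4}$$
Join $\omega$ and $\omega'$ by an edge if $A_{\omega\omega'}$ or $A_{\omega'\omega}$ is nonzero.

Any $2s+2$ of the coordinates $\lambda_\omega$ are independent functionals on $\mathcal R$. This holds because each of these gadgets has a copy outside the set, and the difference of two copies lies in $\mathcal R$. So a matching with $s+1$ edges would give $s+1$ independent functionals (4). But they factor through $\rho\mapsto\pi_\rho$, which has rank at most $s$. Hence the endpoints of a maximal matching form a set $\Omega_1$ of at most $2s$ gadgets that meets every edge.

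Set to zero the variables of $X$ and the $y_\omega$ with $\omega\in\Omega_1$. Then $\pi_\rho$ becomes the diagonal form
$$\sum_{\omega\notin\Omega_1}\bigl(A_{\omega\omega}\lambda_\omega-\nu_\omega(\rho)\bigr)y_\omega^2 .$$
Its partial derivatives lie in the span of the restricted factors of the products that span $\Pi$. This span has dimension at most $2s$ and does not depend on $\rho$. Since $2\ne0$, it contains every $y_\omega$ whose coefficient is nonzero for some $\rho$. So there is a set $\Omega_2\supseteq\Omega_1$ of at most $4s$ gadgets such that
$$\nu_\omega(\rho)=A_{\omega\omega}\lambda_\omega\qquad\text{for all }\omega\notin\Omega_2\text{ and all }\rho\in\mathcal R .$$

Return to (3) and set all $y_\omega$ to zero. Write a bar for this restriction, and put
$$\Pi'=\bar\Pi+\operatorname{span}\{b_\omega c_\omega:\omega\in\Omega_2\},\qquad T_\omega=a_\omega\bar L_\omega+A_{\omega\omega}b_\omega c_\omega .$$
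With $\equiv$ denoting congruence modulo $\Pi'$, we obtain
$$\sum_k\kappa_kG^{[2]}_k+\sum_\omega\lambda_\omega T_\omega\equiv0\qquad\text{for all }(\kappa,\lambda)\in\mathcal R. \tag{5}$$

*Step 3: the gadgets supply one derivative.* Take $\kappa=0$ in (5). It shows that there is a linear map $\Psi$, defined on the span of the cubics $a_\omega b_\omega c_\omega$ and with values modulo $\Pi'$, such that $\Psi(a_\omega b_\omega c_\omega)\equiv T_\omega$.

The space $\Pi'$ is spanned by at most $5s$ products. Their factors span a space $\Lambda\subseteq X$ of dimension at most $10s$. Some group $p_1,\dots,p_4$ is linearly independent modulo $\Lambda+X_0$. Otherwise the $10s+1$ groups would give $10s+1$ independent elements of $(\Lambda+X_0)/X_0$. We use only this group from now on.

Forms taken from different lists are then independent modulo $\Lambda$. The ideal that they generate meets $\Pi'$ only in $0$. Indeed, some linear substitution fixes $\Lambda$ and sends these forms to $0$.

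Let $(a,b,c)$ be a type. Gadgets of types $(a,b,c)$ and $(b,a,c)$ give
$$\Psi(abc)\equiv aL+\alpha\,bc\equiv bL'+\beta\,ac$$
for linear forms $L,L'$ and scalars $\alpha,\beta$. The last two expressions lie in the ideal $(a,b,c)$, so they are equal. Thus $a(L-\beta c)=b(L'-\alpha c)$, and $L-\beta c$ is a multiple of $b$. Hence there are unique scalars with
$$\Psi(abc)\equiv\theta(a;b,c)\,bc+\theta(b;a,c)\,ac+\theta(c;a,b)\,ab .$$
By uniqueness, $\theta$ is symmetric in its last two arguments.

Let $a,b,b',c$ come from four different lists. Compare the coefficients of $bc$, $b'c$ and $ac$ in $\Psi(a(b+b')c)=\Psi(abc)+\Psi(ab'c)$. This gives
$$\theta(a;b,c)=\theta(a;b',c),\qquad \theta(b+b';a,c)=\theta(b;a,c)+\theta(b';a,c). \tag{6}$$
By the first equation, we may replace either member of $\{b,c\}$ by any member of the unused list. Two such moves turn $\{b,c\}$ into a pair of anchors. The three pairs of anchors outside the list of $a$ are one move apart. So $\theta(a;b,c)=\theta(a)$ depends only on $a$.

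Apply the second equation of (6) to the two sides of $(p_i+x_v)+p_j=p_i+(p_j+x_v)$. It shows that $\theta(p_i+x_v)-\theta(p_i)$ does not depend on $i$. So there is a vector $\eta$ with $\theta(a)=a(\eta)$ for every $a$ in the four lists. Therefore $\Psi(abc)\equiv\partial_\eta(abc)$ for $a\in\mathcal L_1$, $b\in\mathcal L_2$ and $c\in\mathcal L_3$. By (2),
$$\Psi(F)\equiv\partial_\eta F\qquad\text{for every cubic form }F\text{ in }x_1,\dots,x_n .$$

*Step 4: conclusion.* By (2), each $-G_k^{[3]}$ is a combination of the cubics $a_\omega b_\omega c_\omega$. So (5) gives
$$G^{[2]}_k-\partial_\eta G^{[3]}_k\in\Pi'\qquad\text{for all }k.$$
The left side is $(G_k)^{[2]}_\xi$, where $\xi$ consists of the $x$-coordinates of $-\eta$. Set all anchors to zero. The left side does not change, and $\Pi'$ becomes the span of at most $s$ products and at most $4s$ elements of $\mathcal P$. So $G$ is $(s,\mathcal P)$-easy. ∎

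### B.3 Proof of Theorem 1.1

Put $n=100d$ and $s=4d^2/3$. Take $M=O(d^8)$ and $\mathcal P$ from Proposition B.2. Then take $G$ from Lemma B.1 for this $\mathcal P$, and let $\phi_d$ be the resulting map. Since $C_3(G)\le d^2$ and $G$ is not easy,
$$C_3(\phi_d)\le M+d^2,\qquad C_2(\phi_d)>M+4d^2/3. \qquad∎$$

## C The Alder–Strassen bound for every fan-in

In this appendix the field is arbitrary.

### C.1 Substitution along a flag

Let $V'\subseteq V$ be a subspace. In a *circuit relative to $V'$*, some members of the sequence $q_1,\dots,q_m$ are not gates. They are quadratic forms that vanish on $V'$, and we call them *free forms*. The spaces $\mathcal A_j$ are defined as before. Fact A.1(a) still holds, with a free form $q$ contributing $q$ itself in place of $N_\xi(q)$.

**Lemma C.1 (Substitution).** *Consider a circuit relative to $V'$ with $p$ gates. Let $V'=Z\oplus E$, and let $0=Z_0\subset Z_1\subset\dots\subset Z_e=Z$ with $\dim Z_i=i$. Then at least one of the following holds.*

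*(a) There are a polynomial map $\sigma:E\to Z$ and an ordinary circuit on $E$, with $p-e$ gates, that computes $f(x+\sigma(x))$ for every $f\in\mathcal A_m$.*

*(b) There are $i<e$, a vector $h\in Z_{i+1}\setminus Z_i$, a point $\xi$, and a subspace $T$ with $T+Z_i=V$, such that $N_\xi(q)(h,v)=0$ for every gate $q$ and every $v\in T$.*

*Proof.* Choose a basis $v_1,\dots,v_e$ of $Z$ adapted to the flag. Put $E_i=E+\operatorname{span}\{v_{i+1},\dots,v_e\}$. At stage $i$ we have a polynomial map $\iota:E_i\to V'$ with $\iota(x)-x\in Z_i$. We also have $i$ distinct *removed* gates, with chosen inputs $u_1,\dots,u_i$. We maintain three properties.

1. Each $u_k\circ\iota$ is zero.
2. The other gates and their inputs, composed with $\iota$, form a circuit on $E_i$ that computes the coordinates of $\iota$.
3. For every $\xi$ in the image of $\iota$, the forms $(u_k)^{[1]}_\xi$ are linearly independent on $Z_i$.

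At stage $0$, let $\iota$ be the inclusion. Property 2 holds because the free forms vanish on $V'$. At every stage, the removed gates and the free forms vanish after composition with $\iota$. So reaching stage $e$ gives (a).

Let $i<e$, and let $z$ be the coordinate of $v_{i+1}$ in $E_i=\mathbb Fv_{i+1}\oplus E_{i+1}$. For a point $\xi=\iota(x)$, put $h=(\partial\iota/\partial z)(x)$. Then $h\in v_{i+1}+Z_i$. By the chain rule, every polynomial $u$ satisfies
$$u^{[1]}_\xi(h)=\frac{\partial(u\circ\iota)}{\partial z}(x). \tag{7}$$
In particular $(u_k)^{[1]}_\xi(h)=0$ for $k\le i$.

Suppose that some remaining gate has an input $u$ such that $u\circ\iota$ involves $z$. Take the first such gate. The remaining gates before it do not involve $z$. So $u\circ\iota=c\,(z-g)$, where $c$ is a nonzero constant and $g$ is a combination of these earlier gates and an affine function on $E_{i+1}$.

Substitute $z=g$, remove this gate, and put $u_{i+1}=u$. The earlier gates do not change. Every later input is again a combination of an affine function and of gates that precede it. So properties 1 and 2 persist. By (7), $u^{[1]}_\xi(h)=c\ne0$, while the previously chosen forms vanish on $h$. This gives property 3 for $Z_{i+1}$.

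Now suppose that no such input exists. Take any $\xi$ in the image of $\iota$, with its vector $h$. Let $T\subseteq V$ be the common kernel of the forms $(u_k)^{[1]}_\xi$. Property 3 gives $T+Z_i=V$.

For a remaining gate $q$, the linear parts of all its inputs vanish on $h$, by (7). So $N_\xi(q)(h,\cdot)=0$. For a removed gate $q$, Fact A.1(b) shows that $N_\xi(q)$ has a factor $(u_k)^{[1]}_\xi$. This factor vanishes on $h$ and on $T$. So (b) holds. ∎

### C.2 The radical and the simple factors

Let $\mu$ be the product of an algebra, viewed as a quadratic map on pairs. Its polarization at $h=(\alpha,\beta)$ and $v=(a,b)$ is $\mu(h,v)=\alpha b+a\beta$.

**Lemma C.2.** *If $J$ is the radical of $A$, then $C_\infty(A)\ge2\dim J+C_\infty(A/J)$.*

*Proof.* Apply Lemma C.1 to an optimal circuit, with $V'=V=A\times A$, with $Z=J\times J$, and with any flag and complement.

Suppose that (b) holds, with $h=(\alpha,\beta)$. By Fact A.1(a), $\mu(h,T)=0$. Hence
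$$\alpha A+A\beta=\mu(h,V)=\mu(h,Z_i)\subseteq\alpha J+J\beta .$$
So the two-sided ideal $I$ generated by $\alpha$ and $\beta$ satisfies $I\subseteq IJ+JI$. Since $J$ is nilpotent, iterating gives $I=0$. This contradicts $h\ne0$.

So (a) holds. Modulo $J$, the new circuit computes the product of $A/J$. ∎

**Lemma C.3.** *Let $S$ be a simple algebra and let $B$ be an algebra, possibly zero. Then $C_\infty(S\times B)\ge2\dim S-1+C_\infty(B)$.*

*Proof.* Take an optimal circuit with $m$ gates on $V=(S\times S)\oplus(B\times B)$. Let $\mu$ be the component of the output in $S$. Fix a maximal left ideal $L$ of $S$, and put $\lambda=\dim S/L$. By Wedderburn's theorem, $S\cong\Delta^{n\times n}$ for a division algebra $\Delta$. So $\lambda=n\dim\Delta$, and every nonzero right ideal has dimension at least $\lambda$.

*Step 1: exchanging gates for outputs.* The forms $\chi\circ\mu$, for functionals $\chi$ that vanish on $L$, make up a space of dimension $\lambda$. The dimension of its intersection with $\mathcal A_j$ grows from $0$ to $\lambda$, by at most one at each step. So these functionals have a basis $\chi_0,\dots,\chi_{\lambda-1}$, with indices $j_0<\dots<j_{\lambda-1}$, such that
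$$\chi_k\circ\mu\in\mathcal A_{j_k}\setminus\mathcal A_{j_k-1}.$$
For $k\ge1$, replace the gate $q_{j_k}$ by $\chi_k\circ\mu$. No space $\mathcal A_j$ changes.

Put $Z=S\times L$, $E=B\times B$ and $V'=Z\oplus E$. The new forms vanish on $V'$, since $SL\subseteq L$. So we have a circuit relative to $V'$ with $m-\lambda+1$ gates.

*Step 2: the flag.* Let $R=\{\alpha\in S:\chi_0(\alpha S)=0\}$. This is a right ideal, and $R\ne S$. Apply Lemma C.1 with a flag that refines
$$0\subseteq R\times0\subseteq R\times L\subseteq S\times L .$$
In case (a), we get a circuit for the product of $B$ with
$$m-\lambda+1-(2\dim S-\lambda)=m-2\dim S+1$$
gates, as required. It remains to exclude (b).

*Step 3: the obstruction.* Assume (b), write $h=(\alpha,\beta)$, and put $D=\mu(h,T)\subseteq S$. The form $\chi_0\circ\mu$ is computed before the first free form. So $\chi_0(D)=0$, by Fact A.1(a).

By the same fact, every functional on $S$ agrees on $D$ with a combination of $\chi_1,\dots,\chi_{\lambda-1}$. So these functionals have no nonzero common zero in $D$. Hence $\dim D\le\lambda-1$ and $D\cap L=0$. Finally, $V=Z_i+T$ gives
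$$\alpha S+S\beta=\mu(h,Z_i)+D .$$
There are three cases, according to the position of $Z_i\subset Z_{i+1}$ in the flag.

- Suppose $Z_{i+1}\subseteq R\times0$. Then $\alpha\ne0$ and $\mu(h,Z_i)=0$. So $D$ contains the nonzero right ideal $\alpha S$, which has dimension at least $\lambda$.
- Suppose $R\times0\subseteq Z_i$ and $Z_{i+1}\subseteq R\times L$. Then $0\ne\beta\in L$ and $\mu(h,Z_i)\subseteq RL\subseteq R\cap L$. Since $S\beta\subseteq L$ and $D\cap L=0$, we get $S\beta\subseteq R$. Then $S=S\beta S\subseteq R$.
- Suppose $R\times L\subseteq Z_i$. Then $\alpha\notin R$ and $\mu(h,Z_i)\subseteq L$. So $\alpha S\subseteq L+D\subseteq\ker\chi_0$, which means that $\alpha\in R$.

Each case gives a contradiction. ∎

*Proof of Theorem 1.2.* The algebra $A/J$ is a product of $t(A)$ simple algebras. Apply Lemma C.2 once, and then Lemma C.3 to each simple factor. ∎

## D One spare gate over every field

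*Proof of Theorem 1.4.* Let $W$ be the span of the coordinates, with $K\ge1$. Take an optimal circuit, and suppose that it has $m\le K+1$ gates. We show that $C_2(\phi)\le m$.

By optimality, $q_j\notin\mathcal A_{j-1}$ for all $j$. So every gate is nonzero and has at least two nonconstant inputs. In particular, each input has smaller degree than its gate.

Let $u$ be a nonconstant input of $q_1$, with linear part $\ell$, and let $H$ be the affine hyperplane $u=0$. No nonzero element of $W$ is divisible by $\ell$, so each has degree exactly $2$ on $H$. Since $q_1$ vanishes on $H$, we get $m=K+1$ and
$$\mathcal A_m=\mathcal A_0\oplus W\oplus\mathbb Fq_1 .$$
Every element of $\mathcal A_m$ has degree at most $2$ on $H$. Those that are affine on $H$ lie in $\mathcal A_1$.

If $\deg q_1=2$, every gate has degree $2$ and is a product of two affine functions, so we are done. Let $\deg q_1\ge3$. Then every input lies in $\mathcal A_0+W$, by its degree.

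Suppose that an input $u'$ of $q_j$ is not affine. Then $j\ge2$, and $u'$ has degree $2$ on $H$. So $q_j=cu'$ on $H$ for a constant $c$. This gives $q_j-cu'\in\mathcal A_1$ and $q_j\in\mathcal A_{j-1}$, a contradiction. So all inputs are affine.

Write $q_j\in w_j+c_jq_1+\mathcal A_0$ with $w_j\in W$. Then $w_2,\dots,w_m$ span $W$, and
$$w_j=N_\xi(q_j)-c_jN_\xi(q_1)\qquad\text{for every point }\xi .$$
It suffices to find one product $P$ such that each $w_j$ is a product modulo $\mathbb FP$.

Suppose first that the linear parts of all inputs of $q_1$ are multiples of $\ell$. Put $P=\ell^2$, so that $N_\xi(q_1)\in\mathbb FP$ for all $\xi$. For each $j$, take a zero $\xi$ of $q_j$ and apply Fact A.1(b).

Otherwise $q_1$ has an input $u'$ whose linear part $\ell'$ is independent of $\ell$. Put $P=\ell\ell'$ and $H'=\{u=u'=0\}$. Then $N_\xi(q_1)\in\mathbb FP$ for all $\xi\in H'$. If $q_j$ has a zero on $H'$, Fact A.1(b) applies there. If it has none, all its inputs are constant on $H'$. Then $N_\xi(q_j)$ is a form in $\ell$ and $\ell'$. Modulo $\mathbb FP$ it equals some $\alpha\ell^2+\beta\ell'^2$, and hence the product $(\alpha\ell+\ell')(\ell+\beta\ell')$. ∎
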